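# How much does the network help decentralized online multi-task classification? Tight bounds for diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract** The DOM algorithm of Zhang et al. (2018) learns $m$ tasks on $m$ nodes. Instances are allocated to nodes at random, and neighbors average their weights through a matrix $A$. Its known regret bound is no better than that of nodes which never communicate. We determine its worst-case regret up to absolute constants, for every symmetric $A$, every step size and every strength of task sharing. The network enters only through the *spreading time*
$$\tau(A)=\frac1m\sum_{r\ge0}\sum_{i,j}\Big[(A^r)_{ij}-\frac rm\Big]_+ .$$
The spreading time has order $m$ without communication, $m^{2/3}$ on a ring, $m^{1/2}$ on a grid and $1$ on a fully connected network. It is $O(m^{2/3})$ on every connected regular network, and the spectral gap does not determine it. On transitive networks it also gives the tight mistake bound for separable data. The upper bounds come from viewing diffusion as kernel gradient descent on space-time.

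**Keywords** Decentralized learning · Multi-task learning · Online learning · Mistake bounds

## 1 Introduction

In online multi-task classification, an instance of one task updates the classifiers of all tasks through a relationship matrix (Cavallanti et al. 2010). Zhang et al. (2018) carried this scheme to networks without a server. In their algorithm DOM, each node stores all $m$ classifiers, receives the instance of a random task, takes a gradient step and averages with its neighbors. In their experiments DOM is about as accurate on a ring as on a fully connected network.

Their analysis shows no benefit from the averaging. Let $\eta$ be the step size, $b$ the sharing parameter and $D$ the norm of the comparator. Their regret bound after $T$ rounds is
$$\frac{mD^2}{2\eta}+\eta T\,\frac{b+m}{b+1}\Big(\frac12+2C\Delta\Big),\tag{1}$$
where $C\Delta>0$ accounts for disagreement among the nodes. Nodes that never communicate satisfy (1) with $C\Delta=0$.

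Later results for other algorithms do not settle the matter. Consider one task with a unit-norm comparator. Sharing instances with neighbors gives regret of order $\sqrt{\alpha T}$, where $\alpha$ is the independence number of the network (Cesa-Bianchi et al. 2020). Relaying all gradients gives $\sqrt{\mathrm{diameter}\cdot T}$ (Hsieh et al. 2022; van der Hoeven et al. 2022). Bounds for gossip methods grow with the inverse spectral gap (Duchi et al. 2012; Wan et al. 2024). On a ring, none of these improves on the $\sqrt{mT}$ of isolated nodes.

We therefore ask: **when instances are allocated at random, how much does averaging help, and which property of the network decides this?**

Our first contribution answers this for the regret. We prove that the correct coefficient of $\eta T$ in (1) is, up to absolute constants,
$$\kappa=\frac{b+\tau(A)}{b+1}.$$
The upper and lower bounds both hold on every symmetric network. In particular, plain diffusion has regret $O(m^{1/3}\sqrt T)$ per task on every connected regular network, and the ring attains this order. Our second contribution concerns separable data. On connected transitive networks, DOM with a large step size makes $\Theta(\kappa D^2)$ mistakes in the worst case, and no step size does better.

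Section 2 recalls the algorithm and defines the spreading time. Section 3 states the results, and Sect. 4 evaluates them on specific networks. Section 5 discusses related work and concludes. Proofs are in the appendices.

**Notations:** Nodes are indexed by $i,j$, tasks by $k,l$ and rounds by $s,t$. Vectors are bold, and $[a]_+=\max\{a,0\}$. From now on $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2 Diffusion with randomly allocated instances

### 2.1 Problem formulation

There are $m\ge2$ tasks and $m$ nodes. In round $t=1,\dots,T$, task $k$ produces an instance $\mathbf x_t^k\in\mathbb R^d$ with $\|\mathbf x_t^k\|\le1$ and a label $y_t^k\in\{\pm1\}$. The pair is sent to node $J_t^k$. We write $\mathbf z_t^k=y_t^k\mathbf x_t^k$.

**Assumption 1** $(J_t^1,\dots,J_t^m)$ is a uniformly random permutation of the nodes, independent of all earlier rounds.

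The data may be chosen by an adversary who sees the past and the current allocation. Our lower bounds do not use this power.

Node $i$ holds a classifier $\mathbf v_{i,t}^k$ for each task $k$. The margin of the prediction for task $k$ is $q_t^k=\langle\mathbf v^k_{J_t^k,t},\mathbf z_t^k\rangle$, and a *mistake* means $q_t^k\le0$. The regret against $\mathbf u=(\mathbf u^1,\dots,\mathbf u^m)$ is
$$R_T(\mathbf u)=\sum_{t,k}\Big([1-q_t^k]_+-[1-\langle\mathbf u^k,\mathbf z_t^k\rangle]_+\Big).$$

### 2.2 Node update

We use the fixed relationship matrix $B$ of Zhang et al. (2018), with parameter $b\ge0$. Its inverse $M$ and its norm are
$$M_{kl}=\frac{\delta_{kl}+b/m}{b+1},\qquad \|\mathbf u\|_B^2=\sum_k\|\mathbf u^k\|^2+b\sum_k\|\mathbf u^k-\bar{\mathbf u}\|^2,$$
where $\bar{\mathbf u}$ is the mean of the $\mathbf u^k$. Every row of $M$ sums to one.

Let $\chi_t^k$ be the indicator of $q_t^k<1$, and let $\mathbf g_t^k=\chi_t^k\mathbf z_t^k$. The node that holds task $l$ adds $\eta M_{kl}\mathbf g_t^l$ to its classifier for each task $k$.

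### 2.3 Nodes communication

The nodes then average through $A=(a_{ij})$. Starting from zero weights,
$$\mathbf v^k_{i,t+1}=\sum_j a_{ij}\mathbf v^k_{j,t}+\eta\sum_l a_{i,J_t^l}M_{kl}\,\mathbf g_t^l.\tag{2}$$
This is Algorithm 1 (DOM-I) of Zhang et al. (2018), written in terms of the weights used for prediction. We call it DOM.

**Assumption 2** $A$ is symmetric and nonnegative, and its rows sum to one.

Both assumptions are in force throughout. We call $A$ *connected* if some power of $A$ has only positive entries. We call it *transitive* if any node can be mapped to any other by a permutation that preserves $A$.

For integers $r\ge0$ define
$$Q_r(i,j)=\Big[(A^r)_{ij}-\frac rm\Big]_+,\qquad e_i(r)=\sum_jQ_r(i,j),\qquad \tau_i=\sum_{r\ge0}e_i(r).$$
Thus $e_i(r)$ is the part of an update at node $i$ that, after $r$ rounds, still exceeds $r$ times the uniform share. Since $e_i(0)=1$ and $e_i(r)=0$ for $r\ge m$, we have $1\le\tau_i\le m$. The **spreading time**, its worst-node version and the associated coefficients are
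$$\tau=\frac1m\sum_i\tau_i,\qquad\tau^*=\max_i\tau_i,\qquad \kappa=\frac{b+\tau}{b+1},\qquad\kappa^*=\frac{b+\tau^*}{b+1}.$$

Informally, $\tau$ is the time $r$ at which one update covers about $m/r$ nodes. At that point the last $r$ updates of a task, which started at random nodes, cover the network together. This can happen long before any one of them has mixed.

## 3 Theoretical analysis

### 3.1 Proof setup

On the space-time set $\mathcal X=\mathbb Z\times\{1,\dots,m\}$ define the kernel
$$K\big((t,i),(s,j)\big)=(A^{|t-s|})_{ij}.$$
Let $\xi_t^k=(t,J_t^k)$. Unrolling (2) gives
$$\mathbf v_{i,t}^k=\eta\sum_{s<t}\sum_lK\big((t,i),\xi_s^l\big)M_{kl}\,\mathbf g_s^l.\tag{3}$$
Two instances of the same round lie at different nodes, so $K$ vanishes between them. Hence DOM is exactly sequential kernel gradient descent.

The usual analysis of that method pays for the diagonal of $K$, which is $1$ on every network. We will replace $K$ by a kernel whose diagonal has order $\tau/m$. The difference will be small on average over random positions. We first need some properties of $e_i$.

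**Lemma 1**

(i) *$Q_{r+s}\le Q_rQ_s$ entrywise. Hence $e_i(r+s)\le\sum_jQ_r(i,j)e_j(s)\le e_i(r)$.*

(ii) *For integers $0\le r\le\theta$, we have $\sum_j\min\{(A^r)_{ij},\theta/m\}\le1-e_i(\theta)$.*

(iii) *Let $\theta_i=\min\{r:e_i(r)\le23/24\}$, and let $\bar\theta$ be the mean of the $\theta_i$. Then $\tau\le300\,\bar\theta$.*

(iv) *For $n\ge1$, we have $1-\max_ie_i(n)\le n/\tau^*$.*

### 3.2 Kernel decomposition and regret bound

A matrix on $\mathcal X$ is *time-invariant* if its entries depend on $t$ and $s$ only through $t-s$. Let $\mathbb 1$ be the all-ones matrix on $\mathcal X$. The next lemma is the main step.

**Lemma 2** *The kernel $K-\mathbb 1/m$ is positive semidefinite. Moreover, $K=K'+E$ for symmetric time-invariant matrices $K'$ and $E$ such that $K'-\mathbb 1/m$ is positive semidefinite, and the numbers*
$$\omega_i=mK'(\xi,\xi)+2\sum_{\xi'\in\mathcal X}|E(\xi,\xi')|,\qquad\xi=(0,i),$$
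*satisfy $\frac1m\sum_i\omega_i\le C\tau$ and $\max_i\omega_i\le C\tau^*$.*

Under random allocation, $\omega_i$ is the price of an update at node $i$.

**Lemma 3** *There is a random variable $\Xi$ such that, for all $\mathbf u$ simultaneously,*
$$\sum_{t,k}\chi_t^k\big(\langle\mathbf u^k,\mathbf z_t^k\rangle-q_t^k\big)\le\frac{m\|\mathbf u\|_B^2}{2\eta}+\frac{\eta\,\Xi}{2m},\qquad\text{and}\qquad \mathbb E\,\Xi\le\mathbb E\sum_{t,k}\chi_t^k\,\frac{b+\omega_{J_t^k}}{b+1}.$$

Let $\mathcal R(\eta)$ be the supremum, over all adversaries, of $\mathbb E\sup_{\|\mathbf u\|_B\le D}R_T(\mathbf u)$.

**Theorem 4** *Let $T\ge m$ and $D^2\ge m$. For every $A$, every $b\ge0$, every $\eta>0$ and every $d\ge1$,*
$$\mathcal R(\eta)\asymp\min\Big\{mT,\frac{mD^2}{\eta}\Big\}+\eta\kappa T.$$
*Consequently $\inf_\eta\mathcal R(\eta)\asymp\min\{mT,\,D\sqrt{\kappa mT}\}$. The upper bounds hold for all $T$ and $D$.*

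The condition $D^2\ge m$ says that the comparator class contains a unit vector shared by all tasks.

### 3.3 Mistake bound

Call the data *$D$-separable* if some $\mathbf u$ with $\|\mathbf u\|_B\le D$ has zero hinge loss on them.

**Theorem 5**

(i) *On $D$-separable data, the expected number of mistakes is at most $(2m/\eta+C\kappa^*)D^2$, for every $T$.*

(ii) *Let $A$ be connected and transitive, and let $D^2\ge100(b+1)m\ln(2m)$. For suitable $d$ and $T$, there is a fixed $D$-separable sequence on which the expected number of mistakes is at least $c\kappa D^2$, for every $\eta>0$.*

*In the setting of (ii) we have $\kappa^*=\kappa$, so the worst case is $\Theta(\kappa D^2)$ for every $\eta\ge m$.*

**Remark:** (1) Without communication, $A=I$ and $\tau=(m+1)/2$. Averaging therefore replaces $m$ by $\tau$ in the factor $(b+m)/(b+1)$ of (1). Once $b\ge\tau$ we have $\kappa\le2$, and the network is as good as a fully connected one up to constants.

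(2) The allocation is essential. Suppose that task $k$ always goes to node $k$, and that $a_{kk}=1/N$. Appendix D shows that the regret can then reach $\frac{\eta(T-1)}{9N}\cdot\frac{b+m}{b+1}$. On a network of bounded degree, even an expander, the whole gain is lost.

(3) The upper bound in Theorem 4 has the form $mD^2/(2\eta)+C\eta\kappa T$. Its proof uses only convexity and $\|\mathbf g_t^k\|\le1$, so this form holds for all convex $1$-Lipschitz losses.

## 4 Comparison of networks

### 4.1 Benchmarks

We use the weights of Zhang et al. (2018). The graph is regular, each neighborhood contains the node itself and has $N$ elements, and $a_{ij}=1/N$ on the neighborhood. A grid is taken with periodic boundary, so that it is regular.

**Proposition 6**

(i) *Every connected regular graph has $\tau^*\le6m^{2/3}$.*

(ii) *On the $p$-dimensional torus with equal sides, $\tau$ has order $m^{2/(p+2)}$, with constants depending on $p$.*

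(iii) *On expanders of bounded degree, $\tau$ and $\tau^*$ have order $\log m$.*

(iv) *On two equal cliques joined by a perfect matching, $\tau\le2$.*

**Table 1** Orders of magnitude for $b=0$, $D^2=m$, $T\ge m$ and the best step size

| Network | Inverse spectral gap | $\tau$ | Regret per task |
|---|---|---|---|
| No communication | $\infty$ | $m$ | $m^{1/2}\sqrt T$ |
| Ring | $m^2$ | $m^{2/3}$ | $m^{1/3}\sqrt T$ |
| Grid | $m$ | $m^{1/2}$ | $m^{1/4}\sqrt T$ |
| Bounded-degree expander | $1$ | $\log m$ | $\sqrt{T\log m}$ |
| Two matched cliques | $m$ | $1$ | $\sqrt T$ |
| Fully connected | $1$ | $1$ | $\sqrt T$ |

### 4.2 Performance analysis

Every entry in the last column of Table 1 is both an upper and a lower bound. Averaging gains a power of $m$ on every connected regular network, and the ring is the worst such network up to constants.

The spectral gap can rank networks in the wrong order. The matched cliques have a gap of the same order as the grid, yet they outperform bounded-degree expanders.

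These are worst-case statements with unoptimized constants. We report no experiments.

## 5 Related work and conclusion

Most analyses of decentralized online learning bound the distance of each node from the network average, which brings in the spectral gap (Duchi et al. 2012). Wan et al. (2024) obtain nearly optimal bounds of this kind, and Yang et al. (2026) treat limited communication. In their model the allocation is arbitrary and each node is charged for all losses. Zhao et al. (2019) observed that standard bounds show no benefit from communication, and proved a benefit for the stochastic part of the losses. Cesa-Bianchi et al. (2020) and Achddou et al. (2024) study randomly activated agents who exchange information with direct neighbors. For separable data, the parameter-mixing Perceptron of McDonald et al. (2010) has, with uniform weights, a mistake bound linear in the number of machines.

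The closest work in spirit is that of Vogels et al. (2022). They argue that averaging over a large enough neighborhood suffices, and they introduce an effective number of neighbors for smooth, strongly convex stochastic optimization. Berthier et al. (2020) analyze gossip through the spectral dimension. Our smoothing of $K$ shares the idea of local averaging. Here the losses are nonsmooth and adversarial, and the bound is tight network by network.

The kernel view of task relationships is due to Evgeniou et al. (2005) and Cavallanti et al. (2010). Our separation of $A^r$ into a flat part and a remainder is modeled on Markov chain splitting (Nummelin 1978). The return-probability estimate in Proposition 6(i) is a standard one (see Aldous and Fill 2002, Chapter 6), which we reprove for the weights used here.

We have shown that the spreading time determines the regret of DOM on every symmetric network, and its mistake bound on connected transitive ones. The lower bounds concern DOM and say nothing about other algorithms. We leave open the tight mistake bound on non-transitive networks, non-symmetric combination matrices, and the dynamic relationship matrix of DOM-II.

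## Appendix A: Proof for Lemma 1

(i) The entries of $A^r-Q_r$ lie in $[0,r/m]$. Write
$$A^{r+s}=(A^r-Q_r)A^s+Q_r(A^s-Q_s)+Q_rQ_s.$$
The first two terms have entries at most $r/m$ and $s/m$. Hence $Q_{r+s}\le Q_rQ_s$. Summing a row gives the rest.

(ii) Let $Q$ have entries $[(A^r)_{ij}-\theta/m]_+$. Then $A^\theta\le\theta/m+QA^{\theta-r}$ entrywise. So $e_i(\theta)\le\sum_jQ(i,j)$, which is the claim.

(iii) Let $\bar e(r)$ be the mean of the $e_i(r)$, and let $\beta(r)$ be the fraction of nodes with $\theta_i>r$. By (i) and the symmetry of $Q_s$,
$$\bar e(s+r)\le\frac1m\sum_je_j(s)e_j(r)\le\frac{23}{24}\bar e(s)+\frac1{24}\beta(r).$$
By induction, $\bar e(hr)\le(23/24)^{h-1}\bar e(r)+\beta(r)$. Take $h=150$, so that $h(23/24)^{h-1}\le1/2$. Since $\bar e$ is nonincreasing and $\sum_{r\ge0}\beta(r)=\bar\theta$,
$$\tau\le h\sum_{r\ge0}\bar e(hr)\le\tau/2+150\,\bar\theta.$$

(iv) Let $\epsilon=\max_ie_i(n)$. By (i), $e_i(hn)\le\epsilon^h$. Hence $\tau^*\le n\sum_{h\ge0}\epsilon^h$. ∎

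## Appendix B: Proof for Lemma 2

Write $A=\sum_a\lambda_a\boldsymbol\phi_a\boldsymbol\phi_a^\top$ with orthonormal $\boldsymbol\phi_a$, where $\lambda_1=1$ and $\boldsymbol\phi_1$ is constant. The first term contributes $\mathbb 1/m$ to $K$. For $|\lambda|\le1$, the kernel $\lambda^{|t-s|}$ is the covariance of a stationary autoregressive sequence, so it is positive semidefinite. This proves the first claim. Since $K$ is bounded, the claim extends to absolutely summable test vectors.

All matrices on $\mathcal X$ below are time-invariant. We use two norms:

- $\|X\|_S$ is the supremum of the absolute row sums and absolute column sums of $X$.
- $\|X\|_{\rm av}$ is the mean over $i$ of the absolute sum of row $(0,i)$.

Let $\|\cdot\|_\circ$ denote either one. It is invariant under transposition and satisfies
$$\|X_1XX_2\|_\circ\le\|X_1\|_S\,\|X\|_\circ\,\|X_2\|_S.$$
In every product below, all factors have finite $\|\cdot\|_S$ except at most one, which is bounded. So all sums converge absolutely.

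**Step 1: an identity at one scale.** For an $m\times m$ matrix $V$, let $Z_r(V)$ have entry $V_{ij}$ at $((t,i),(s,j))$ if $t-s=r$, and zero otherwise. For $n\ge1$ put
$$G_n=Z_n(A^n)+Z_{-n}(A^n)-Z_0(A^{2n}),\qquad F_n=(I-G_n)K.$$
The matrix $G_n$ is symmetric, its rows sum to one, and $\|I-G_n\|_S\le4$. The block of $F_n$ at lag $r$ is
$$A^{|r|}-A^{n+|r-n|}-A^{n+|r+n|}+A^{2n+|r|}=\begin{cases}A^{|r|}-A^{2n-|r|},&|r|<n,\\0,&|r|\ge n.\end{cases}$$
Hence $F_n$ is symmetric, $F_n=K(I-G_n)$, and $\|F_n\|_S\le4n$.

Split $G_n=P_n+H_n$, where
$$H_n=Z_n(Q_n)+Z_{-n}(Q_n)-Z_0(Q_{2n}).$$
The three blocks of $P_n$ have entries bounded in absolute value by $n/m$, $n/m$ and $2n/m$. Each block of $K$ has column sums one. Therefore
$$\|P_n\|_S\le3,\qquad|(P_nK)(\xi,\xi')|\le4n/m\quad\text{for all }\xi,\xi'.\tag{4}$$

**Step 2: scales for each node.** From here on, $n$ and $n'$ range over $1,2,4,\dots$. Let $n_i$ be the least such $n$ with $e_i(n)\le1/6$. Since $e_i$ is nonincreasing, $n_i\le12\tau_i$.

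Let $\Lambda_n$ be diagonal, with entry $1/8$ at $(t,i)$ if $n_i\le n<2^8n_i$, and zero otherwise. Then $\sum_n\Lambda_n=I$. Put
$$G=\sum_n\Lambda_nG_n,\quad P=\sum_n\Lambda_nP_n,\quad H=\sum_n\Lambda_nH_n,\quad F=\sum_n\Lambda_nF_n=(I-G)K.$$
The quantity $L=\sum_nn\|\Lambda_n\|_\circ$ satisfies
$$L\le384\,\tau\ \text{ for }\|\cdot\|_{\rm av},\qquad L\le384\,\tau^*\ \text{ for }\|\cdot\|_S.\tag{5}$$

**Step 3: $\|H\|_S\le1/2$.** For $n\ge n_i$ we have $2e_i(n)+e_i(2n)\le1/2$. This bounds the row sums.

For the columns, let $\sigma_j(n)=\sum_{i:n_i\le n}Q_n(j,i)$. By Lemma 1(i),
$$e_j(2n)\le\sum_iQ_n(j,i)e_i(n)\le e_j(n)-\tfrac56\sigma_j(n).$$
Telescoping gives $\sum_n\sigma_j(n)\le6/5$. So the absolute sum of a column of $H$ at node $j$ is at most
$$\frac18\sum_n\big(2\sigma_j(n)+\sigma_j(2n)\big)\le\frac38\cdot\frac65<\frac12.$$

**Step 4: the decomposition.** Let $\Gamma=\sum_{h\ge0}H^h=(I-H)^{-1}$, so that $\|\Gamma\|_S\le2$. Define
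$$\Pi=\Gamma P,\qquad K'=\Pi K\Pi^\top,\qquad E=K-K'.$$
We have $I-\Pi=\Gamma(I-G)$, so the rows of $\Pi$ sum to one. Thus $K'-\mathbb 1/m=\Pi(K-\mathbb 1/m)\Pi^\top$ is positive semidefinite. Substituting $\Pi=I-\Gamma(I-G)$ gives
$$E=\Gamma F+(\Gamma F)^\top-\Gamma W\Gamma^\top,\qquad W=\sum_{n,n'}\Lambda_n(I-G_n)K(I-G_{n'})\Lambda_{n'}.$$

**Step 5: the sizes.** By Step 1, $\|F\|_\circ\le4L$. A term of $W$ with $n'\le n$ equals $\Lambda_n(I-G_n)F_{n'}\Lambda_{n'}$, so its norm is at most $16n'\|\Lambda_n\|_\circ$. These norms sum to at most $32L$. The remaining terms are transposes of such terms. Hence $\|W\|_\circ\le64L$ and $\|E\|_\circ\le272L$.

The absolute row sums of $\Pi$ are at most $6$. By (4) and $K'=\Gamma(PK)\Pi^\top$, the number $mK'(\xi,\xi)$ is at most $24$ times the absolute sum of row $\xi$ of $\Gamma\sum_nn\Lambda_n$. That matrix has norm at most $2L$.

So the mean of the $\omega_i$ is at most $592L$ for $\|\cdot\|_{\rm av}$, and their maximum is at most $592L$ for $\|\cdot\|_S$. Now apply (5). ∎

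## Appendix C: Proof for Lemma 3

Let $\mathbf s^k=\sum_t\mathbf g_t^k$ and $\mathbf s=\sum_k\mathbf s^k$. By (3), and because $K$ vanishes between distinct instances of one round,
$$\frac2\eta\sum_{t,k}\chi_t^kq_t^k=\sum_{(t,k)\ne(s,l)}K(\xi_t^k,\xi_s^l)M_{kl}\langle\mathbf g_t^k,\mathbf g_s^l\rangle .$$
We treat the two parts of $M$ separately. For the constant part, the first claim of Lemma 2 gives
$$\sum_{(t,k)\ne(s,l)}K(\xi_t^k,\xi_s^l)\langle\mathbf g_t^k,\mathbf g_s^l\rangle\ge\frac{\|\mathbf s\|^2}m-\sum_{s,k}\chi_s^k.$$
For the diagonal part, the decomposition $K=K'+E$ gives, for each $k$,
$$\sum_{t\ne s}K(\xi_t^k,\xi_s^k)\langle\mathbf g_t^k,\mathbf g_s^k\rangle\ge\frac1m\Big(\|\mathbf s^k\|^2-\sum_s\chi_s^k\Omega_s^k\Big),$$
where
$$\Omega_s^k=mK'(\xi_s^k,\xi_s^k)+2m\sum_{s<t\le T}|E(\xi_t^k,\xi_s^k)|.$$
Set $\Xi=\sum_{s,k}\chi_s^k(b+\Omega_s^k)/(b+1)$. Combining the two parts,
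$$\sum_{t,k}\chi_t^kq_t^k\ge\frac\eta{2m}\Big(\sum_{k,l}M_{kl}\langle\mathbf s^k,\mathbf s^l\rangle-\Xi\Big).$$
Since $M=B^{-1}$, Young's inequality gives
$$\sum_k\langle\mathbf u^k,\mathbf s^k\rangle\le\frac{m\|\mathbf u\|_B^2}{2\eta}+\frac\eta{2m}\sum_{k,l}M_{kl}\langle\mathbf s^k,\mathbf s^l\rangle.$$
Subtracting proves the first inequality.

Given the first $s$ rounds, each $J_t^k$ with $t>s$ is uniform. So the conditional mean of $\Omega_s^k$ is at most $\omega_{J_s^k}$, which proves the second. ∎

## Appendix D: Proof for Theorem 4

**Upper bound.** By convexity, $R_T(\mathbf u)$ is at most the left side of the first inequality in Lemma 3. Using $\chi_t^k\le1$, the uniformity of $J_t^k$ and Lemma 2, we get $\mathbb E\,\Xi\le C\kappa mT$. Hence
$$\mathcal R(\eta)\le mD^2/(2\eta)+C\eta\kappa T.$$
The hinge loss is nonnegative, so $R_T(\mathbf u)\le mT+R_T(\mathbf 0)$. This gives $\mathcal R(\eta)\le mT+C\eta\kappa T$ as well.

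The lower bounds use one coordinate only.

**The first term.** Give every task the instance $x=\sqrt m/D$ with label $+1$ in every round. The comparator $u^k=D/\sqrt m$ has norm $D$ and zero loss. By (3), $\mathbb E\,q_t^k\le(t-1)\eta/D^2$. Therefore
$$\mathcal R(\eta)\ge m\sum_{t=1}^T\big[1-(t-1)\eta/D^2\big]_+\ge\tfrac12\min\{mT,\,mD^2/\eta\}.$$

**The second term.** Give every task the instance $x=1$ and a common label $y_t$. The labels are independent of each other and of the allocations, and equal $+1$ with probability $2/3$. Take $u^k=1$, so that $\|\mathbf u\|_B^2=m\le D^2$.

The expected loss $\varphi(v)=\frac23[1-v]_++\frac13[1+v]_+$ satisfies $\varphi(v)-\varphi(1)\ge|v-1|/3$. By Assumption 1 and the symmetry among tasks,
$$\mathcal R(\eta)\ge\frac13\sum_{t,i}\mathbb E|v^1_{i,t}-1|\ge\frac16\sum_{t,i}\mathbb E|v^1_{i,t}-v^2_{i,t}|.\tag{6}$$
We will use twice that, whatever the current weight, at least one of the two labels causes an update.

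*(a) The last round.* Let $t\ge2$. Condition on everything up to round $t-1$ except $y_{t-1}$. By (2), the two possible values of $v^k_{i,t}$ differ by at least $\eta\sum_la_{i,J^l_{t-1}}M_{kl}$. Each has probability at least $1/3$, so
$$\mathbb E|v^k_{i,t}-1|\ge\frac\eta3\,\mathbb E\sum_la_{i,J^l_{t-1}}M_{kl}.\tag{7}$$
The right side equals $\eta/(3m)$. By (6),
$$\mathcal R(\eta)\ge\eta(T-1)/9\ge\eta T/18.\tag{8}$$
Inequality (7) also holds for the fixed allocation $J_t^l=l$. There it gives $\mathbb E|v^k_{k,t}-1|\ge\eta a_{kk}M_{kk}/3$, which proves Remark (2).

*(b) A window of rounds.* Fix a node $i$. Put $\theta=\theta_i-1$ and $n=\lfloor\theta/48\rfloor$. We claim that for $t>n$,
$$\mathbb E|v^1_{i,t}-v^2_{i,t}|\ge\frac{\eta}{(b+1)m}\cdot\frac n3.\tag{9}$$
We may assume $n\ge1$. Let $X_s^k=m(A^{t-s})_{i,J_s^k}$. By (3),
$$v^1_{i,t}-v^2_{i,t}=\frac\eta{(b+1)m}\sum_{s<t}y_s\big(\chi_s^1X_s^1-\chi_s^2X_s^2\big).$$
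Condition on the rounds before $t-n$. The sum becomes a constant $a$ plus $2n$ terms of the form $\pm\chi X$. These terms have the following properties.

- $\mathbb EX=1$ and $\mathbb E\chi X\ge1/3$.
- $\mathbb E\min\{X,\theta\}\le1-e_i(\theta)<1/24$, by Lemma 1(ii).
- For two distinct terms, $\mathbb EXX'\le m/(m-1)\le2$.

Let $Y_{\rm hi}$ be the sum of the terms with $X>\theta$, and let $Y_{\rm lo}$ be the sum of the others. Then $\mathbb E|Y_{\rm lo}|\le n/12$. By Markov's inequality, $Y_{\rm hi}=0$ with probability at least $1-2n/\theta>1/2$. So zero is a median of $Y_{\rm hi}$, and $\mathbb E|a+Y_{\rm hi}|\ge\mathbb E|Y_{\rm hi}|$.

For any real numbers $\gamma_h$, isolating the largest in absolute value shows that
$$\Big|\sum_h\gamma_h\Big|\ge\sum_h|\gamma_h|-2\sum_{h<h'}\min\{|\gamma_h|,|\gamma_{h'}|\}.$$
If $X,X'>\theta$, then $\min\{X,X'\}\le XX'/\theta$. There are at most $2n^2$ pairs, so
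$$\mathbb E|Y_{\rm hi}|\ge2n\Big(\frac13-\frac1{24}\Big)-\frac{8n^2}\theta\ge\frac{5n}{12}.$$
Hence $\mathbb E|a+Y_{\rm hi}+Y_{\rm lo}|\ge n/3$, which proves (9).

We have $\theta_i/48-1\le n\le m/48\le T/2$. Summing (9) over $t$ and $i$ in (6) gives
$$\mathcal R(\eta)\ge\frac{\eta T}{36}\cdot\frac{\bar\theta/48-1}{b+1}.$$
Add $36$ times this inequality to $18$ times (8). The result is
$$54\,\mathcal R(\eta)\ge\eta T\,\frac{b+\bar\theta/48}{b+1}.$$
By Lemma 1(iii), $\mathcal R(\eta)\ge c\,\eta\kappa T$. ∎

## Appendix E: Proof for Theorem 5

(i) Let $U=\sum_{t,k}\chi_t^k$. Every mistake is an update, so it suffices to bound $\mathbb EU$. By Lemmas 2 and 3, $\mathbb E\,\Xi\le C\kappa^*\mathbb EU$.

Let $\mathbf u$ separate the data, and apply Lemma 3 to $\rho\mathbf u$ with $\rho=2+C\eta\kappa^*/m$. Each update contributes at least $\rho-1$ to the left side, so
$$(\rho-1)\,\mathbb EU\le\frac{\rho^2mD^2}{2\eta}+\frac{\rho-2}2\,\mathbb EU.$$
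Hence $\mathbb EU\le\rho mD^2/\eta$, as claimed.

(ii) We give two sequences, neither of which depends on $\eta$. All labels are $+1$.

The first lasts $\lfloor D^2/m\rfloor$ rounds. In each round, all tasks receive the same new basis vector. The sum of these vectors, used for every task, separates the data. Every margin is zero, so there are at least $D^2/2$ mistakes.

Since $\kappa\le1+\tau/(b+1)$, it remains to force $c\tau D^2/(b+1)$ mistakes.

*The second sequence.* Let $P=\lfloor D^2/(19(b+1)m)\rfloor$. The hypothesis gives $P\ge2+2\log_4m$. Each task has its own orthonormal vectors $\mathbf f_*,\mathbf f_0,\dots,\mathbf f_P$, orthogonal to those of the other tasks.

For $p=1,\dots,P$, block $p$ presents $(2\mathbf f_p-\mathbf f_{p-1})/3$ for $m$ rounds. After each block, $\mathbf f_*$ is presented for $r_0$ rounds, where $r_0$ is such that $A^r\ge1/(2m)$ entrywise for all $r\ge r_0$. The comparator $\mathbf u^k=\mathbf f_*+3\sum_{p=0}^P\mathbf f_p$ has margin one, and $\|\mathbf u\|_B^2\le19(b+1)mP\le D^2$.

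*Mistakes in one block cause mistakes in the next.* Fix a task $k$, and let $\mu_p$ be its number of mistakes in block $p$, with $\mu_0=0$. For a round $t$ of block $p$, put
$$S_t=\sum_{s<t,\ s\text{ in block }p}m(A^{t-s})_{J_t^k,J_s^k}.$$
The instance of block $p$ has inner product $5/9$ with itself and $-2/9$ with the instance of block $p-1$. It is orthogonal to all other earlier instances. By (3),
$$q_t^k\le\frac{\eta M_{kk}}{9m}\big(5S_t-\mu_{p-1}\big).$$
So round $t$ is a mistake whenever $S_t\le\mu_{p-1}/5$. The first round of each block has $S_t=0$, so $\mu_p\ge1$ for $p\ge1$.

Let $1<x\le\tau/960$, and put $n=\lceil2x\rceil$, so that $n\le3x\le m$. By transitivity and Lemma 1(ii) and (iv), a summand $X$ of $S_t$ with lag at most $n$ has $\mathbb E\min\{X,n\}\le n/\tau$. So in each of the first $n$ rounds of a block,
$$\Pr(S_t>x/20)\le\frac{20}x\cdot\frac{n^2}\tau\le\frac{180x}\tau.$$
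If $\mu_{p-1}\ge x/4$ and $\mu_p<x$, then more than half of these $n$ rounds have $S_t>x/20$. By Markov's inequality,
$$\Pr(\mu_p<x)\le\Pr(\mu_{p-1}<x/4)+360x/\tau.$$

For $x\le1$ and $p\ge1$ we have $\Pr(\mu_p<x)=0$. Iterating from $x=\tau/960$ therefore gives $\Pr(\mu_p<\tau/960)\le1/2$ whenever $4^{p-1}\ge m$. This holds for at least half of the blocks.

Summing over blocks and tasks, the expected number of mistakes is at least $mP\tau/3840\ge c\tau D^2/(b+1)$. ∎

## Appendix F: Proof for Proposition 6

We use two criteria, valid for any $r\ge1$.

**(U)** If $(A^{2r})_{ii}\le2r/m$ for all $i$, then $\tau^*\le2r$. Indeed, the inequality $[a-\theta]_+\le a^2/(4\theta)$ gives $e_i(r)\le m(A^{2r})_{ii}/(4r)\le1/2$, and Lemma 1(iv) applies.

**(L)** If every row of $A^r$ has mass at least $3/4$ on at most $m/(4r)$ nodes, then $e_i(r)\ge1/2$ for all $i$. Hence $\tau\ge r/2$.

(i) Fix $i$ and $r\ge1$. Let $f$ be row $i$ of $A^r$, and let $\psi_r=\|f\|^2=(A^{2r})_{ii}$. Then $\psi_r\le\max f\le1/N$. Also, $\psi_r-\psi_{r+1}$ is the sum over all nodes $j$ of the variance of $f$ on the neighborhood of $j$.

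Suppose that $\psi_r>2/m$. The set $\{f>\psi_r/2\}$ has fewer than $2/\psi_r<m$ elements. Take a shortest path $j_0,\dots,j_h$ from a maximizer of $f$ to the complement of this set. The neighborhoods of $j_0,j_3,j_6,\dots$, up to index $h-2$, are disjoint and lie in the set. Hence $N(h-1)/3\le2/\psi_r$, and so $Nh\le7/\psi_r$.

The variance at $j_a$ is at least $(f(j_a)-f(j_{a+1}))^2/(2N)$. By the Cauchy–Schwarz inequality,
$$\psi_r-\psi_{r+1}\ge\frac{(\psi_r/2)^2}{2Nh}\ge\frac{\psi_r^3}{56}.$$
Thus $\psi_{r+1}^{-2}\ge\psi_r^{-2}+1/28$ as long as $\psi_r>2/m$. It follows that $\psi_r\le\max\{2/m,\sqrt{28/r}\}$ for all $r\ge1$. So (U) applies with $r=\lceil2m^{2/3}\rceil$.

(ii) The eigenvalues of $A$ are $(1+2\sum_{a\le p}\cos\zeta_a)/(2p+1)$, where $\zeta\in(-\pi,\pi]^p$ runs over the Fourier frequencies. Their absolute values are at most $\exp(-c_p\|\zeta\|^2)$. Summing their $2r$-th powers gives $(A^{2r})_{ii}\le C_p(1/m+r^{-p/2})$. So (U) applies with $r$ of order $m^{2/(p+2)}$.

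By Chebyshev's inequality, each row of $A^r$ has mass at least $3/4$ on at most $(5\sqrt r)^p$ nodes. So (L) gives the same order.

(iii) Here all eigenvalues but one are at most some fixed $\lambda<1$ in absolute value. Hence $(A^{2r})_{ii}\le1/m+\lambda^{2r}$. Also, each row of $A^r$ is supported on at most $N^r$ nodes. Apply (U) and (L).

(iv) Here $(A^2)_{ii}=1/N\le2/m$, so (U) applies with $r=1$. ∎
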